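# An All-or-Nothing Law for the Space Complexity of Approximate Estimation of Distribution Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

An estimation of distribution algorithm is known to need exponential space to represent the dependencies of a random additive function exactly. We determine how much space an approximation needs, for random additive functions and NK landscapes of large constant order. Let $hn$ be the entropy of the Boltzmann distribution. We prove that no Bayesian network with at most $(h-\varepsilon)n$ parents per variable improves on the uniform distribution by more than $\varepsilon$ bits per variable, whatever its ordering, structure and parameters. With $(h+\varepsilon)n$ parents, the total relative entropy can be made to vanish. The response to selection has the same threshold: below it, a network fitted to the selected population generates offspring with the fitness of random strings.

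**Keywords**

Estimation of distribution algorithms, space complexity, approximate Bayesian networks, NK landscapes, threshold phenomena.

## 1 Introduction

An *estimation of distribution algorithm* (EDA) selects good candidate solutions, fits a probabilistic model to them, and samples the model to obtain new candidates (Mühlenbein et al., 1999; Larrañaga and Lozano, 2001). The method rests on the hope that a small model can retain what selection has gained.

Gao and Culberson (2005) examined this hope on random additive functions. They showed that exact factorizations and exact Bayesian networks take space exponential in the treewidth of the interaction graph, and that this treewidth is linear in the number $n$ of variables. The treewidth bounds were later refined (Gao, 2012). Their analysis explicitly sets aside learned, approximating networks, which are the ones used in practice. Approximate factorizations have been studied as a design principle (Mühlenbein and Höns, 2005), and so has the choice of variable ordering (Biswal et al., 2026). Experiments show that the performance of EDAs collapses as interactions are added (Echegoyen et al., 2011).

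There are lower bounds for approximation by decomposable probabilistic circuits (Leland and Choi, 2025; Le, 2026). They do not cover Bayesian networks, which can have linear treewidth with only two parents per variable. We know of no earlier exponential lower bound for approximate Bayesian networks on these random models.

In this paper, we find the exponent of the space complexity of approximation. Let $\mu$ be the Boltzmann distribution of a random additive function with linearly many local functions, and let $h\in(0,1)$ be the explicit constant in (1) below. For every small $\varepsilon>0$ and every sufficiently large constant order $k$, the following hold with probability tending to one.

1. The entropy of $\mu$ is within $\varepsilon n$ of $hn$, while the treewidth exceeds $(1-\varepsilon)n$.
2. Every network with at most $(h-\varepsilon)n$ parents per variable is at total variation distance $1-o(1)$ from $\mu$. It gains at most $\varepsilon n$ bits of expected log-likelihood over the uniform distribution.
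3. Some network with at most $(h+\varepsilon)n$ parents per variable is within relative entropy $o(1)$ of $\mu$.
4. Fitted networks below the threshold lose essentially all the fitness gained by selection. The network above the threshold keeps it.

Thus a Bayesian network is a useful model of $\mu$ only when it is about as large as an explicit list of the typical solutions.

The entropy formula is that of the random energy model (Derrida, 1981). Chen and Tang (2025) establish the corresponding free energy for adjacent NK landscapes whose order is proportional to $n$. Our threshold resembles the soft covering phenomenon of Wyner (1975). The difficulty here is that the instance has only $O(n)$ random table entries, and the ordering and all parent sets may be chosen after they are seen.

Section 2 recalls how EDAs lead to the Boltzmann distribution. Section 3 defines the random models and the complexity measure. Section 4 states and proves the results, and Section 5 discusses their scope.

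## 2 Estimation of Distribution Algorithms with Boltzmann Selection

We consider a fitness function $f$ on $\{0,1\}^n$ and an infinite population, so that there is no sampling error. Boltzmann selection of strength $\beta>0$ reweights the current distribution by $e^{\beta f}$. Applied to the uniform distribution $\lambda$, it gives

$$\mu(x)=\frac{e^{\beta f(x)}}{\sum_y e^{\beta f(y)}}.$$

If the model is always exact, every later generation also has this form, with a larger $\beta$. This is the basis of the convergence theory of Mühlenbein et al. (1999).

The independent distribution algorithm models the selected population by a product distribution. The factorized distribution algorithm (FDA) uses a product of conditional distributions of blocks of variables. A Bayesian network-based algorithm (BNA) uses a learned network. By the chain rule, an exact or approximate FDA factorization with at most $d+1$ variables per factor is a Bayesian network with at most $d$ parents per variable. Lower bounds for networks therefore apply to all three classes.

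## 3 Additive Functions, Boltzmann Distributions, and Approximate Graphical Models

Logarithms are to base 2. We write $H$ for entropy, $H_2$ for binary entropy, and $\mathrm{KL}$ for relative entropy. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$.

### 3.1 Random Models for Additive Functions

Let $f=\sum_{a=1}^m f_a$, where $f_a$ depends on a set $C_a\subset[n]$ of $k$ variables, called its *scope*. Each $f_a$ is a table of $2^k$ entries. All entries are independent copies of a nonconstant random variable $v\in[0,1]$, and are independent of the scopes.

**Definition 3.1.** *In the pure random model, the scopes are sampled uniformly without replacement from the $k$-subsets of $[n]$, and $m/n\to\alpha>0$. In the NK model with random neighborhoods, $m=n$, $\alpha=1$, and $C_a$ consists of $a$ and $k-1$ other variables chosen uniformly, independently for each $a$.*

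These are the two random structures studied by Gao and Culberson (2005). The *interaction graph* joins two variables if they share a scope. For $D\subset[n]$, we write $\partial D$ for the set of scopes that meet $D$.

### 3.2 The Entropy Rate of the Boltzmann Distribution

Put

$$w=\frac{e^{\beta v}}{\mathbb E e^{\beta v}},\qquad h=1-\alpha\,\mathbb E[w\log w],\qquad \bar v=\mathbb E v,\qquad \bar v_\beta=\mathbb E[wv]. \tag{1}$$

Then $h<1$ and $\bar v_\beta>\bar v$. We assume throughout that $h>0$.

**Example 3.1.** *For NK landscapes with fair $0/1$ entries, $\bar v_\beta=e^\beta/(1+e^\beta)$ and $h=H_2(\bar v_\beta)$, which is positive for every $\beta$. At $\beta=\ln 9$ we have $h\approx0.469$. For large $k$, our results say that every fitted network with $0.46n$ parents per variable produces fitness about $0.5n$, whereas a suitable one with $0.48n$ parents produces fitness about $0.9n$.*

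### 3.3 Approximate Graphical Models

A Bayesian network orders the variables and draws each one given its predecessors. Number the variables in this order and put $\chi_j=2x_j-1$. The network's distribution is

$$q(x)=2^{-n}\prod_{j=1}^n\bigl(1+\chi_jb_j(x_1,\dots,x_{j-1})\bigr),\qquad |b_j|\le1. \tag{2}$$

**Definition 3.2.** *In a table network, each $b_j$ is an arbitrary function of a set $Pa(j)$ of predecessors, and the size is $\max_j2^{|Pa(j)|}$. In a decision-tree network (Friedman and Goldszmidt, 1996), each $b_j$ is computed by a decision tree, and the size is the largest number of leaves. A table network is fitted if its conditional probabilities are $\mu(x_j\mid x_{Pa(j)})$.*

A table network is a decision-tree network of the same size. The fitted parameters are the maximum likelihood parameters for the given structure.

**Definition 3.3.** *For $0<t<1$, the approximate space complexity $\mathrm{Space}_t(f)$ is the least size of a table network within total variation distance $t$ of $\mu$.*

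## 4 Space Complexity of Approximate EDAs

Fix $0<\varepsilon<\min(h,1-h)$. **All statements in this section hold for both random models and every fixed $k\ge k_0$, where $k_0$ depends only on $\alpha,\beta,\varepsilon$ and the law of $v$.** We take $n$ sufficiently large. Error terms are uniform over the networks, sets and functions under discussion.

### 4.1 Notation and Properties of the Scopes

We write $\langle\cdot\rangle$ for the average over uniform $x\in\{0,1\}^n$, and $\|\varphi\|=\langle\varphi^2\rangle^{1/2}$. Put

$$B=e^\beta,\quad \omega=(\mathbb E\sqrt w)^2<1,\quad \zeta=\varepsilon/10,\quad \rho=h-5\zeta,\quad M=2^{(1-h+\zeta)n}.$$

The weight $w_a(x)=e^{\beta f_a(x)}/\mathbb Ee^{\beta v}$ has expectation one and lies in $[1/B,B]$. For $A\subset[m]$, define

$$W_A=\prod_{a\in A}w_a,\qquad F_A=W_A\mathbf 1_{\{W_A\le M\}},\qquad R_A=W_A-F_A,\qquad g_A=\prod_{a\in A}(w_a-1).$$

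We omit the subscript of $W,F,R$ when $A=[m]$. Then $\mu(x)=W(x)/(2^nZ)$ with $Z=\langle W\rangle$.

The remaining constants are chosen in the following order.

1. Let $\eta=\eta(\alpha)>0$ be the constant of Lemma 4.1(d).

2. Choose $0<c\le\zeta/3$ such that $2^c\omega^{\eta/2}<1$ and, for every $A$ and every fixed $x$,
$$\mathbb E\bigl[W_A;\,W_A>2^{(1-h+\zeta/2)n}\bigr]\le2^{-4cn},\qquad \mathbb E\bigl[W;\,W<2^{(1-h-\zeta)n}\bigr]\le2^{-4cn}. \tag{3}$$
Hoeffding's inequality permits this. Indeed, under the law with density $W_A(x)$, the variables $\log w_a(x)$, $a\in A$, are independent and bounded, with mean $(1-h)/\alpha$.

3. Choose $0<\gamma<1/4$ with $H_2(2\gamma)\le c$. Put $\kappa=\gamma^2/24$, $\tau=6^{-2/\kappa}$ and $\sigma=\kappa\tau/24$. Note that $\sigma\le\gamma\le c/4$.

4. Choose an integer $p$ with $p\sigma>\alpha+2$. Then choose $\delta>0$ so small that
$$N_\delta\,(2pB^2)^{\delta n}\le2^{\sigma n},\qquad\text{where } N_\delta=\sum_{t\le\delta n}\binom mt. \tag{4}$$

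5. Take $k$ large, and put $\ell=\lfloor\tau n/k\rfloor\le\delta n$, $\Delta=\lceil2\alpha k^2\rceil$ and $\theta=B2^{-\kappa k/6}$.

Call a variable *normal* if it belongs to between $\alpha k/2$ and $2\alpha k$ scopes.

**Lemma 4.1.** *W.h.p. the following hold.*

*(a) Every set of at least $\gamma n$ variables is disjoint from at most $2n/(\gamma k)$ scopes.*

*(b) Any $y\le\ell$ scopes cover at least $(1-\kappa)ky$ variables.*

*(c) At most $n/k$ variables are not normal.*

*(d) Every set $D$ of normal variables has $|\partial D|\ge\eta\min(k|D|,n)$.*

*Proof.* In the pure random model we may sample with replacement, since a repetition has probability $o(1)$. The scopes are then independent in both models.

(a) With $t=\lceil2n/(\gamma k)\rceil$, the failure probability is at most
$$2^n\binom mt(1-\gamma)^{(k-1)t}\le(2/e)^n\binom mt=o(1).$$

(b) Put $d=\lfloor(1-\kappa)ky\rfloor$ and $u=ky/n\le\tau$. The probability of failure at a given $y$ is at most
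$$\binom my\binom nd(d/n)^{(k-1)y}\le\bigl(3\alpha k\,e^ku^{\kappa k-2}\bigr)^y\le\bigl(3u^{\kappa/2}\bigr)^{ky}.$$
This is at most $2^{-ky}$ and tends to zero for fixed $y$. Its sum over $y$ is therefore $o(1)$.

(c) By Chernoff's bound, a variable fails to be normal with probability at most $1/(2k)$. Changing one scope changes the number of such variables by at most $2k$. The bounded differences inequality gives the claim.

(d) Let $|D|=d$ and $u=kd/n\le u_0$, where $u_0\le\min(1,1/\alpha)$. Suppose that $D$ meets at most $y=\lfloor\alpha kd/12\rfloor$ scopes. There are at least $\alpha kd/2$ incidences between $D$ and these scopes. At most $d$ are prescribed by the NK model, so at least $4y$ are random. Any $t$ specified random incidences occur with probability at most $(k/n)^t$. Since $d\le y\le n$ and $y\ge\alpha un/24$, the probability of failure at $d$ is at most
$$\binom nd\binom my\binom{dy}{4y}(k/n)^{4y}\le\Bigl(\frac{en}{y}\cdot\frac{em}{y}\cdot(eu/4)^4\Bigr)^y\le(Cu^2)^y,$$
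with $C=C(\alpha)$. If $Cu_0^2\le1/2$, the sum over $d$ is $o(1)$ as in (b). For larger $D$, pass to a subset of size $\lfloor u_0n/k\rfloor$. This proves (d) with $\eta=\min(\alpha u_0/13,1)$. □

From now on the scopes are fixed and have these properties. We also use the standard fact that a graph of maximum degree at most $\Delta$ has at most $(e\Delta)^t$ connected sets of $t$ vertices containing a given vertex.

### 4.2 Terms of High Order

We have $W_A=\sum_{Y\subset A}g_Y$. Its part of low order is

$$L_A=\sum_{Y\subset A,\ |Y|\le\delta n}g_Y.$$

Truncating a likelihood ratio by degree is familiar from pseudo-calibration (Barak et al., 2019). The next lemma is the main step. It shows that the omitted part is invisible to functions of at most $\rho n$ variables, even when these functions are chosen with knowledge of $f$.

**Lemma 4.2.** *W.h.p., for all disjoint $A,J\subset[m]$ with $|J|\le\delta n$, and all real functions $\varphi,\psi$ that each depend on at most $\rho n$ variables,*
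$$\bigl|\langle(F_{A\cup J}-W_JL_A)\,\varphi\psi\rangle\bigr|\le2^{-cn}\|\varphi\|\|\psi\|.$$

*Proof.* Fix $A,J$ and put $G=F_{A\cup J}-W_JL_A$. The value $G(x)$ depends on the $m$ independent entries that $x$ reads, one in each table. Let $\mathbb E_T$ denote expectation conditional on the entries it reads in the tables of $T$. We claim that, for $|T|\le\delta n$,

$$|\mathbb E_TG(x)|\le2^{-3cn},\qquad \mathbb E_T|G(x)|\le2^{cn},\qquad |G(x)|\le2M. \tag{5}$$

The last two bounds follow from (4), since $\mathbb E_TF_{A\cup J}\le B^{\delta n}$ and $|W_JL_A|\le N_\delta B^{2\delta n}$. For the first, observe that
$$\mathbb E_{T\cup J}W_{A\cup J}=W_JW_{A\cap T}=\mathbb E_{T\cup J}[W_JL_A].$$
Hence $\mathbb E_{T\cup J}G=-\mathbb E_{T\cup J}R_{A\cup J}$. As $W_{A\cup J}\le2^{cn}W_{A\setminus T}$, inequality (3) bounds this in absolute value by $2^{cn}2^{-4cn}$. Averaging proves (5).

Fix sets $P,Q$ of at most $\rho n$ variables. Let $\Pi_P$ be the symmetric stochastic matrix that keeps $x_P$ and resamples the other coordinates uniformly. Regard $G$ as a diagonal matrix. It suffices to bound the operator norm of $\Pi_PG\Pi_Q$, and
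$$\|\Pi_PG\Pi_Q\|^{2p}\le\operatorname{tr}(G\Pi_QG\Pi_P)^p.$$
Let $x^1,\dots,x^{2p}$ be the random walk that starts uniformly and takes steps $\Pi_Q,\Pi_P$ alternately. Expand the trace, take the expectation over the tables, and bound the matrix entry that closes the walk by one. This gives

$$\mathbb E\|\Pi_PG\Pi_Q\|^{2p}\le2^n\,\mathbb E_{\rm walk}\Bigl|\mathbb E\prod_{t=1}^{2p}G(x^t)\Bigr|. \tag{6}$$

Call a point of the walk a *repeat* if it is within Hamming distance $2\gamma n$ of an earlier point, and *fresh* otherwise. Given the past, a point is a repeat with probability at most $2p\,2^{(c-1+\rho)n}$.

Call a fresh point *isolated* if its distance from every other point of the walk exceeds $\gamma n$. Fresh points are more than $2\gamma n$ apart, so a repeat is within $\gamma n$ of at most one of them. If there are $s$ repeats, at most $s$ fresh points therefore fail to be isolated, and at least $2p-2s$ are isolated.

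By Lemma 4.1(a), an isolated point shares an entry with other points in at most $4pn/(\gamma k)\le\delta n$ tables. Condition on all entries except those read by an isolated point alone. The values of $G$ at isolated points become independent, and the other values are determined. By (5), each isolated point contributes a factor of at most $2^{-3cn}$.

Next bound each repeat by $2M$. For the remaining fresh points, condition on the entries read by at least two of them. Each reads at most $\delta n$ such entries, so by (5) the expected product of their absolute values is at most $2^{cns}$. Consequently (6) is at most
$$2^n\sum_{s=0}^{2p}\binom{2p}s\bigl(4pM\,2^{(2c-1+\rho)n}\bigr)^s\,2^{-3cn\max(2p-2s,0)}.$$
The quantity in parentheses equals $4p\,2^{(2c-4\zeta)n}\le2^{-6cn}$. The whole expression is thus at most $2^n4^p2^{-6cpn}$.

By Markov's inequality, the norm exceeds $2^{-cn}$ with probability at most $2^n4^p2^{-4cpn}$. There are at most $3^m4^n$ choices of $(A,J,P,Q)$, and $4cp>4\alpha+8$. A union bound finishes the proof. □

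The next lemma disposes of terms of intermediate order.

**Lemma 4.3.** *W.h.p., $|\langle g_Y\mid U\rangle|\le2^{-2\sigma n}$ whenever $|Y|\le\delta n$ and $U$ is a subcube that leaves free at least $8\sigma n$ of the variables covered by $Y$.*

*Proof.* Write the $2p$-th moment as $\mathbb E\prod_tg_Y(x^t)$, with $x^1,\dots,x^{2p}$ independent and uniform in $U$. Each $a\in Y$ partitions these points according to the entry they read. The expectation over the tables vanishes if any of these partitions has a singleton. Otherwise it is at most $B^{2p|Y|}$ in absolute value.

There are at most $(2p)^{2p|Y|}$ families of partitions. For a given family without singletons to occur, each free covered variable must be constant on the blocks of a partition with at most $p$ blocks. This has probability at most $2^{-p}$, independently for each variable. The moment is therefore at most
$$(2pB)^{2p\delta n}2^{-8p\sigma n}\le2^{-6p\sigma n}.$$
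A given pair $(Y,U)$ fails with probability at most $2^{-2p\sigma n}$, and there are at most $2^m3^n$ pairs. □

### 4.3 Terms of Low Order

Call table $a$ *good* if $|\langle w_a-1\mid U\rangle|\le2^{-\kappa k/3}$ for every subcube $U$ that leaves at least $\kappa k$ variables of $C_a$ free. By Hoeffding's inequality, this fails with probability at most
$$2\cdot3^k\exp\bigl(-2\cdot2^{\kappa k/3}/B^2\bigr)\le k^{-3}.$$
Call a variable *bad* if it is not normal or lies in the scope of a table that is not good. The tables are independent, so w.h.p. at most $2n/k$ variables are bad. We work on this event and on those of Lemmas 4.2 and 4.3.

The following closure operation adapts one used for constraint satisfaction problems (Benabbas et al., 2012).

**Definition 4.1.** *A set $K$ of at most $(1-\gamma)n$ variables is closed if it contains every bad variable, and every scope not contained in $K$ has at least $6\kappa k$ variables outside $K$. The scopes not contained in $K$ are called live.*

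**Lemma 4.4.** *Let $n'=\lfloor(1-2\zeta)n\rfloor$. For every numbering of the variables, there are closed sets $K_1\subset\dots\subset K_{n'}$ and a set $\mathcal E$ of at most $\gamma n$ variables such that*
$$[j-1]\subset K_j\subset[j-1]\cup\mathcal E.$$

*Proof.* Start with the bad variables. While some scope has at least one but fewer than $6\kappa k$ variables outside the current set, absorb it by adding those variables. The result is $K_1$. To obtain $K_{j+1}$, add $j$ to $K_j$ and absorb again. Let $\mathcal E$ consist of the bad variables and those added by absorption.

No scope is absorbed twice. Suppose that $t=\lfloor2n/(\gamma k)\rfloor+1$ absorptions occur. Just after the last of these, the current set contains $t$ scopes and has size at most
$$n'+2n/k+6\kappa kt\le n'+\gamma n\le(1-\gamma)n.$$
This contradicts Lemma 4.1(a). So there are fewer than $t$ absorptions, and the same estimate bounds $|\mathcal E|$ and $|K_j|$. □

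In the next three lemmas, $K$ is any closed set and $j\notin K$. We write $\Lambda$ for the set of live scopes and $J=[m]\setminus\Lambda$. By Lemma 4.1(a), $|J|\le2n/(\gamma k)\le\delta n$.

**Lemma 4.5.** *If $Y\subset\Lambda$, $|Y|\le\ell$ and $\chi\in\{1,\chi_j\}$, then $|\langle\chi g_Y\mid x_K\rangle|\le\theta^{|Y|}$. Any $\ell$ live scopes cover at least $8\sigma n$ variables outside $K\cup\{j\}$.*

*Proof.* By Lemma 4.1(b), at most $2\kappa k|Y|$ incidences of $Y$ involve a variable covered more than once. At least half of the scopes in $Y$ thus have at most $4\kappa k$ such variables. Each of these scopes has at least $2\kappa k-1\ge\kappa k$ variables that lie outside $K\cup\{j\}$ and in no other scope of $Y$.

Average over these variables first. Live tables are good, so the result is at most $2^{-\kappa k|Y|/6}B^{|Y|}$ in absolute value. When $|Y|=\ell$, these variables number at least $\kappa k\ell/2\ge8\sigma n$. □

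Join two live scopes if they share a variable outside $K$. For a set $\Gamma$ of live scopes, let $\Gamma^+$ consist of $\Gamma$ and its neighbors. Variables outside $K$ are normal, so $|\Gamma^+|\le\Delta|\Gamma|$. For $A\subset\Lambda$ and complex $s$, define the following functions of $x_K$:
$$\Xi_A(s)=\sum_Ys^{|Y|}\langle g_Y\mid x_K\rangle,\qquad \Xi_A^j(s)=\sum_Ys^{|Y|}\langle\chi_jg_Y\mid x_K\rangle.$$
Both sums run over the sets $Y\subset A$ whose connected components all have size at most $\ell$. We control them by the induction of Dobrushin (1996), followed by Taylor truncation as in Barvinok (2016).

**Lemma 4.6.** *For $|s|\le2$ and $a\in A\subset\Lambda$, we have $\Xi_A(s)\ne0$ and*
$$|\Xi_A(s)/\Xi_{A\setminus a}(s)-1|\le1/\Delta.$$
*The function $u_j=\Xi^j_\Lambda(1)/\Xi_\Lambda(1)$ satisfies $|u_j|\le1/\Delta$. For every integer $r\ge0$, it is within $2^{-r}/\Delta$ of a real function of at most $k\Delta^{r+1}$ variables of $K$.*

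*Proof.* The conditional averages factor over components. Moreover, $\langle\chi_jg_Y\mid x_K\rangle=0$ unless a component of $Y$ covers $j$, and at most one component does so. Hence
$$\Xi_A=\Xi_{A\setminus a}+\sum_{\Gamma\ni a}s^{|\Gamma|}\langle g_\Gamma\mid x_K\rangle\,\Xi_{A\setminus\Gamma^+}, \tag{7}$$
$$\Xi_A^j=\sum_{\Gamma\text{ covers }j}s^{|\Gamma|}\langle\chi_jg_\Gamma\mid x_K\rangle\,\Xi_{A\setminus\Gamma^+}, \tag{8}$$
where $\Gamma$ ranges over connected subsets of $A$ of size at most $\ell$.

Use induction on $|A|$, starting from $\Xi_\emptyset=1$. Removing scopes one at a time gives
$$|\Xi_{A\setminus\Gamma^+}/\Xi_{A\setminus a}|\le(1-1/\Delta)^{-\Delta|\Gamma|}\le4^{|\Gamma|}.$$
By (7) and Lemma 4.5,
$$|\Xi_A/\Xi_{A\setminus a}-1|\le\sum_{t\ge1}(8e\Delta\theta)^t\le\Delta^{-2},$$
since $\theta$ is exponentially small in $k$. This completes the induction. As $j$ lies in at most $\Delta$ scopes, the same estimate in (8) gives $|\Xi^j_\Lambda/\Xi_\Lambda|\le1/\Delta$ on $|s|\le2$.

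By Cauchy's estimate, the Taylor polynomial of degree $r$ of this ratio approximates its value at $s=1$ within $2^{-r}/\Delta$. It remains to see that this polynomial is local.

We claim that the coefficients up to order $t$ of $\Xi_A/\Xi_{A\setminus a}$, and hence of its reciprocal, involve only scopes within distance $t$ of $a$. After division by $\Xi_{A\setminus a}$, the term of $\Gamma$ in (7) is $s^{|\Gamma|}\langle g_\Gamma\mid x_K\rangle$ times a product of such reciprocals, taken at scopes within distance $|\Gamma|$ of $a$. Only their coefficients up to order $t-|\Gamma|$ matter. The claim follows by induction on $t$.

Applying the claim in (8), the Taylor polynomial involves only scopes within distance $r$ of a scope containing $j$. There are at most $\Delta^{r+1}$ of these. □

Put $V_{K,A}=W_J\,\Xi_A(1)$ and $V_K=V_{K,\Lambda}$. These positive functions of $x_K$ can stand in for the truncated Boltzmann weights.

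**Lemma 4.7.** *We have $2^{-\sigma n/4}\le V_{K,A}\le2^{\sigma n/4}$. If $\varphi$ and $\psi$ each depend on at most $\rho n-1$ variables, all in $K$, then*
$$|\langle F_{A\cup J}\,\varphi\psi\rangle-\langle V_{K,A}\,\varphi\psi\rangle|\le2^{-3\sigma n/4}\|\varphi\|\|\psi\|, \tag{9}$$
$$|\langle F\chi_j\,\varphi\psi\rangle-\langle V_Ku_j\,\varphi\psi\rangle|\le2^{-3\sigma n/4}\|\varphi\|\|\psi\|. \tag{10}$$

*Proof.* For large $k$, both $B^{|J|}$ and $(1-1/\Delta)^{-m}$ are at most $2^{\sigma n/8}$. The bounds on $V_{K,A}$ follow from Lemma 4.6.

Let $\chi\in\{1,\chi_j\}$. Lemma 4.2, applied to $\varphi$ and $\chi\psi$, replaces $F_{A\cup J}$ by $W_JL_A$ at a cost of $2^{-cn}\|\varphi\|\|\psi\|$. Now compare $\langle\chi L_A\mid x_K\rangle$ with $\Xi_A(1)$ or $\Xi^j_A(1)$, respectively.

The terms with $|Y|\le\ell$ agree. Each remaining term of $L_A$ contributes at most $2^{-2\sigma n}$, by Lemmas 4.3 and 4.5 applied to subcubes that fix $K\cup\{j\}$. Their total is at most $2^{-\sigma n}$ by (4). The remaining terms of $\Xi_A(1)$ or $\Xi_A^j(1)$ contribute at most
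$$\sum_{t>\ell}\binom mt\theta^t\le\theta^{\ell/2}(1+\sqrt\theta)^m\le2^{-\sigma n}.$$
The last inequality holds because the exponential rate of the middle expression tends to $-\kappa\tau/12=-2\sigma$ as $k\to\infty$.

Finally use $W_J\le2^{\sigma n/8}$ and $\langle|\varphi\psi|\rangle\le\|\varphi\|\|\psi\|$. □

### 4.4 Entropy and Treewidth

There are at most $2^{cn}$ sets $D$ with $|D|\le\gamma n$. By (3) and Markov's inequality, w.h.p.

$$\langle R_{[m]\setminus\partial D}\rangle\le2^{-2cn}\ \text{ for all such }D,\qquad \bigl\langle W\mathbf 1_{\{W<2^{(1-h-\zeta)n}\}}\bigr\rangle\le2^{-2cn}. \tag{11}$$

We assume this from now on. In particular, $\langle R\rangle\le2^{-2cn}$. Taking $\varphi=\psi=1$ in (9) gives, for every closed $K$,

$$Z=(1+o(1))\langle V_K\rangle,\qquad 2^{-\sigma n/3}\le Z\le2^{\sigma n/3}. \tag{12}$$

Call $x$ *typical* if $2^{(1-h-\zeta)n}\le W(x)\le M$.

**Theorem 4.1.** *W.h.p., typical strings have total $\mu$-probability at least $1-2^{-cn}$, and each satisfies $|\log\mu(x)+hn|\le2\zeta n$. Moreover, $|H(\mu)-hn|\le\varepsilon n$, and the interaction graph has treewidth greater than $(1-\varepsilon)n$.*

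*Proof.* The first sentence follows from (11) and (12). It gives the entropy estimate because $-\log\mu(x)=O(n)$ for all $x$.

A graph on $n\ge l+4$ vertices with treewidth at most $l$ has two disjoint vertex sets, each of size at least $(n-l-1)/3$, with no edge between them (Kloks, 1994). For $l=\lceil(1-\varepsilon)n\rceil$, both sets would have at least $\gamma n$ elements, and every scope would miss one of them. Lemma 4.1(a) would give $m\le4n/(\gamma k)$, which is false for large $k$. □

### 4.5 Networks Below the Threshold

**Theorem 4.2.** *W.h.p., the following hold simultaneously for all networks $q$ of size at most $2^{(h-\varepsilon)n}$.*

*(a) If $q$ is a decision-tree network, then $\mathrm{KL}(\mu\|q)\ge\mathrm{KL}(\mu\|\lambda)-\varepsilon n$.*

*(b) If $q$ is a table network, then $q(x)\le2^{-(1-\varepsilon)n}$ with $\mu$-probability $1-o(1)$, and the total variation distance between $q$ and $\mu$ is $1-o(1)$.*

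*Proof.* Number the variables in the network's order and apply Lemma 4.4. Call $j$ *regular* if $j\le n'$ and $j\notin\mathcal E$. In that case $K_j$ contains all predecessors of $j$, but not $j$ itself. At most $3\zeta n$ variables are not regular, so (2) gives

$$\log q(x)\le-(1-3\zeta)n+(\log e)\sum_{j\text{ regular}}\chi_jb_j. \tag{13}$$

For a regular $j$, we always use Lemmas 4.6 and 4.7 with $K=K_j$.

(a) We may assume that no path of the tree for $b_j$ queries a variable twice. Cut the tree at depth $d=\lfloor\rho n\rfloor-1$. This partitions the cube into at most $2^{(h-\varepsilon)n}$ subcubes $U$. Apply Lemma 4.7 with $\varphi=\psi=\mathbf 1_U$, so that $\|\varphi\|\|\psi\|=\lambda(U)$.

A subcube at depth $d$ has $\langle F\mathbf 1_U\rangle\le(2^{\sigma n/4}+1)2^{-d}$. These subcubes together contribute $O(2^{(-5\zeta+\sigma/4)n})=o(Z)$. On each other subcube, $b_j$ is constant and
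$$|\langle F\chi_j\mathbf 1_U\rangle|\le\langle V_{K_j}\mathbf 1_U\rangle/\Delta+2^{-3\sigma n/4}\lambda(U).$$
Summing and using (11) and (12), we obtain $|\mathbb E_\mu\chi_jb_j|\le1/\Delta+o(1)$. By (13), $-\mathbb E_\mu\log q\ge(1-4\zeta)n$. Subtracting $H(\mu)$ proves (a).

(b) Let $\tilde u_j$ be the local approximation to $u_j$ from Lemma 4.6, with $r=\lceil\log\log n\rceil$. It depends on $o(n)$ variables of $K_j$, and $|\tilde u_j|\le2/\Delta$. Put $\xi_j=(\chi_j-\tilde u_j)b_j$, so that $|\xi_j|\le2$.

Let $i<j$ be regular. Each of $\xi_i$, $b_j$ and $\tilde u_jb_j$ depends on at most $(h-\varepsilon)n+o(n)\le\rho n-1$ variables. All these variables lie in $K_j$, because the closed sets are nested. Subtracting (9) from (10) gives
$$\langle F\xi_i\xi_j\rangle=\langle V_{K_j}\,\xi_i\,b_j\,(u_j-\tilde u_j)\rangle+O(2^{-3\sigma n/4})=o(Z).$$
With (11), this yields $\mathbb E_\mu(\sum_{j\text{ regular}}\xi_j)^2=o(n^2)$.

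The sum in (13) exceeds $\sum_{j\text{ regular}}\xi_j$ by at most $2n/\Delta$. By Chebyshev's inequality, $q(x)\le2^{-(1-4\zeta)n}$ with $\mu$-probability $1-o(1)$.

There are at most $2^{(h+2\zeta)n}$ typical strings. Those that satisfy this bound have $\mu$-probability $1-o(1)$, while their $q$-probability is at most $2^{-(1-h-6\zeta)n}=o(1)$. □

### 4.6 Networks Above the Threshold

Slightly more than $hn$ coordinates of a Boltzmann sample determine it up to small local changes. We turn this into a network using the exchange argument of van den Berg (1993).

**Theorem 4.3.** *W.h.p., there is a fitted table network $q$ of size at most $2^{(h+\varepsilon)n}$ with $\mathrm{KL}(\mu\|q)=o(1)$. There is also a factorization $q'$ over a tree decomposition of width at most $(h+\varepsilon)n$ with $\mathrm{KL}(\mu\|q')\le\varepsilon n$.*

The tree decomposition in the second assertion belongs to the model $q'$, and need not cover the interaction graph.

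*Proof.* Fix in advance a set $S_0$ of $\lceil(h+5\zeta)n\rceil$ variables. Let $K=K_1$ be the closed set of size at most $\gamma n$ from Lemma 4.4, and put $S=S_0\cup K$. Order the variables with $S$ first, and let $r=\lfloor\log n/(2\log\Delta)\rfloor$.

A variable in $S$ has all its predecessors as parents. For $j\notin S$, the parent set $T_j$ consists of $S$ and the predecessors within distance $r$ of $j$ in the interaction graph with $S$ deleted. Then $|T_j|\le|S|+\Delta^r\le(h+\varepsilon)n$. Let $q$ be the fitted network, and put
$$e_j=\mathbb E_\mu\bigl|\mu(x_j=1\mid X_{[j-1]})-\mu(x_j=1\mid X_{T_j})\bigr|.$$
We will show that $e_j\le n^{-2}$ for all $j\notin S$.

*Reduction to a disagreement component.* Write $T=T_j$. Draw $X$ from $\mu$, and draw $X'$ conditionally independently from $\mu(\cdot\mid X_T)$. The pair has law $\mu(x)\mu(x')/\mu(x_T)$ on $\{x_T=x'_T\}$. Let $\mathbf D$ be the component of $j$ in the subgraph induced by $\{i:X_i\ne X'_i\}$. It is empty if $X_j=X'_j$.

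Exchanging $X$ and $X'$ on $\mathbf D$ is an involution that preserves $\mathbf D$. It also preserves $f(X)+f(X')$, since the disagreements within a scope lie all inside or all outside $\mathbf D$. It therefore preserves the law of the pair.

If $|\mathbf D|\le r$, then $\mathbf D$ contains no predecessor of $j$, because any such predecessor would belong to $T$. On this event the exchange reverses the sign of $\varphi(X_{[j-1]})(X_j-X'_j)$, for any function $\varphi$. For a suitable sign function $\varphi$, this variable has expectation $e_j$. Hence

$$e_j\le\Pr(|\mathbf D|>r). \tag{14}$$

*Distant pairs.* Consider the sum of $W(x)W(x')$ over pairs that agree on $S_0$ and are more than $\gamma n$ apart. By Lemma 4.1(a), its expectation is at most $2^{2n-|S_0|}B^{2n/(\gamma k)}$. W.h.p. the sum is therefore at most $2^{(2-h-4\zeta)n}$.

If $x$ is typical, the pair $(x,x')$ has probability at most
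$$\mu(x')\le\frac{W(x)W(x')}{2^{(2-h-\zeta)n}Z}.$$
Thus, for every conditioning set $T\supset S_0$,

$$\Pr(\operatorname{dist}(X,X')>\gamma n)\le2^{-cn}+2^{-3\zeta n}/Z=2^{-\Omega(n)}. \tag{15}$$

*Components of intermediate size.* Fix a nonempty set $D$ disjoint from $T$, with $|D|\le\gamma n$. Let $x^D$ be $x$ with the coordinates in $D$ flipped. If the pair $(x,x')$ has component $D$, the exchange shows that
$$\mu(x)\mu(x')=\sqrt{\mu(x)\mu(x^D)}\,\sqrt{\mu(x')\mu(x'^D)}.$$
By Cauchy–Schwarz, the sum of the second root over all $x'$ with $x'_T=x_T$ is at most $\mu(x_T)$. With $A=[m]\setminus\partial D$, we get
$$\Pr(\mathbf D=D)\le\sum_x\sqrt{\mu(x)\mu(x^D)}=\frac{\langle W_A\rangle}{Z}\,\Theta_D,$$
where
$$\Theta_D=\frac{\bigl\langle W_A\prod_{a\in\partial D}\sqrt{w_a(x)w_a(x^D)}\bigr\rangle}{\langle W_A\rangle}.$$
All scopes in $\partial D$ are live for $K$. By (9), (11), (12) and Lemma 4.6,
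$$\langle W_A\rangle=(1+o(1))\langle V_{K,\Lambda\setminus\partial D}\rangle\le2(1-1/\Delta)^{-|\partial D|}Z\le2\omega^{-|\partial D|/2}Z.$$

The formula for $\Theta_D$ makes sense for every set $D$. Since $x$ and $x^D$ read different entries of each table in $\partial D$, we have $\mathbb E\Theta_D=\omega^{|\partial D|}$.

Let $\mathcal D$ be the family of connected sets of normal variables with $r<|D|\le\gamma n$. It depends only on the scopes. For large $k$ we have $e\Delta\omega^{\eta k/2}\le\Delta^{-10}$, so Lemma 4.1(d) gives
$$\mathbb E\sum_{D\in\mathcal D}\omega^{-|\partial D|/2}\Theta_D\le n\sum_{d>r}\bigl(e\Delta\omega^{\eta k/2}\bigr)^d+2^{cn}\omega^{\eta n/2}=O(n^{-4}).$$
W.h.p. the sum is at most $n^{-3}$. On this event, $\Pr(r<|\mathbf D|\le\gamma n)\le2n^{-3}$ for all $j\notin S$ simultaneously. Together with (14) and (15), this proves $e_j\le n^{-2}$.

*Relative entropy.* The function $H_2$ is concave, and $|H_2(a)-H_2(b)|\le H_2(|a-b|)$. Therefore
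$$\mathrm{KL}(\mu\|q)=\sum_{j\notin S}\bigl(H(X_j\mid X_{T_j})-H(X_j\mid X_{[j-1]})\bigr)\le nH_2(n^{-2})=o(1).$$

For the second assertion, take $q'(x)=\mu(x_S)\prod_{j\notin S}\mu(x_j\mid x_S)$, which factorizes over the bags $S\cup\{j\}$. Put $\pi_j=\mu(x_j=1\mid X_S)$. By (15) with $T=S$,
$$\sum_j\mathbb E_\mu\min(\pi_j,1-\pi_j)\le\sum_j\mathbb E_\mu\,2\pi_j(1-\pi_j)\le2\gamma n.$$
Concavity gives $\mathrm{KL}(\mu\|q')\le\sum_jH(X_j\mid X_S)\le nH_2(2\gamma)\le\varepsilon n$. □

Theorems 4.2(b) and 4.3, with Pinsker's inequality, determine the space complexity.

**Theorem 4.4.** *For every fixed $0<t<1$, w.h.p.*
$$2^{(h-\varepsilon)n}\le\mathrm{Space}_t(f)\le2^{(h+\varepsilon)n}.$$

### 4.7 The Fitness of the Offspring

A poor approximation might still generate good solutions. For fitted networks below the threshold, this does not happen.

**Theorem 4.5.** *W.h.p. the following hold.*

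*(a) Under every fitted table network of size at most $2^{(h-\varepsilon)n}$, we have $|f(X)-m\bar v|\le\varepsilon n$ with probability $1-2^{-\Omega(n)}$.*

*(b) Under $\mu$, and under the network $q$ of Theorem 4.3, we have $|f(X)-m\bar v_\beta|\le\varepsilon n$ with probability $1-o(1)$.*

*Proof.* It suffices to obtain deviations $O(\sqrt\varepsilon)\,n$, with a constant depending only on $\alpha$ and $\beta$. We can then apply the result with a smaller $\varepsilon$.

(a) Let $q$ be such a network, and define regular variables as in Theorem 4.2. A configuration of the parents of a regular $j$ is a subcube $U$. Call it *spoiled* if $\langle R\mid U\rangle>2^{-cn}$. By (11), the spoiled configurations of $j$ have total uniform probability at most $2^{-cn}$. On any other configuration, Lemma 4.7 with $\varphi=\psi=\mathbf 1_U$ gives
$$|b_j|=\frac{|\langle W\chi_j\mid U\rangle|}{\langle W\mid U\rangle}\le\frac1\Delta+o(1)\le\frac2\Delta.$$

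Consider a prefix of length at most $n'$ generated without using a spoiled configuration. Its probability under $q$ is at most $2^{\gamma n}(1+2/\Delta)^n\le2^{cn/2}$ times its uniform probability. By considering the first spoiled configuration, we see that $q$ ever meets one with probability at most $n2^{-cn/2}$. Every string generated without meeting one satisfies
$$q(x)\le2^{3\zeta n}(1+2/\Delta)^n\lambda(x)\le2^{4\zeta n}\lambda(x).$$

For fixed $x$, the value $f(x)$ is a sum of $m$ independent copies of $v$. By the inequalities of Hoeffding and Markov, w.h.p. the set
$$\{x:|f(x)-m\bar v|>\sqrt{\alpha\varepsilon}\,n\}$$
has uniform probability at most $2^{-\varepsilon n}$. Its probability under $q$ is then at most $2^{-6\zeta n}+n2^{-cn/2}$.

(b) By (1),
$$\log W(x)-m\,\mathbb E[w\log w]=\beta(\log e)\bigl(f(x)-m\bar v_\beta\bigr).$$
For typical $x$, the left side is at most $(\zeta+o(1))n$ in absolute value. This proves the claim for $\mu$, and Pinsker's inequality transfers it to $q$. □

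## 5 Conclusions

For random additive functions of large constant order, the space needed to approximate the Boltzmann distribution is governed by its entropy. Approximation lowers the treewidth bound, which is nearly $2^n$, to about $2^{hn}$. Accepting a larger total variation error brings no further saving in the exponent. The lower bounds hold for all structures at once, so no method of structure learning avoids them. Since $h\to1$ as $\beta\to0$, the saving is smallest under weak selection, which is where an annealing schedule begins.

The results have limits. The order $k_0$ supplied by the proof is very large, and we have not determined the exponent for small $k$. The lower bounds do not cover hidden variables, or conditional probabilities computed by decision graphs or neural networks. They also do not rule out an EDA that finds good solutions through many small gains while staying far from every Boltzmann distribution. It remains open how much fitness such a run can accumulate with models below the threshold.
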